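# Near-Oracle Risk Control for Online Policy Learning with a Hidden Calibration Set

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that certifies a new policy at every round reuses its calibration data: earlier certificates shape both the later candidates and the later data. We determine the cost of this feedback up to logarithmic factors. The setting is a stationary contextual bandit with bounded losses, $T$ rounds and at most $K$ candidates per round. Each round supplies on the order of $\log^2(2KT)$ calibration records, which are hidden from the learner. The policies are known to the evaluator but otherwise arbitrary: they need not belong to a fixed class, converge, or be positive.

We construct finite-sample risk intervals that hold for all candidates and rounds at once. Up to polylogarithmic factors, the width for a policy $\pi$ after round $t$ is at most $\sigma_t(\pi)+\sqrt{K/t}$, where $\sigma_t(\pi)$ is a clipped standard error of pooled importance weighting. The first term is unavoidable even when every policy is fixed in advance, and it dominates for constant $K$. If the context distribution is known, the second term disappears, and the number of adaptively chosen policies enters only through logarithms. Given bounded rewards and a fallback policy with known safety slack $\gamma$, we obtain a controller that, with high probability, is safe at every round and has regret $\widetilde O(\sqrt{(|\mathcal A|+K)T}/\gamma)$ against the best safe candidate of each round. We also show that hiding the records is necessary for such intervals.

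## 1 Introduction

A system that recommends treatments or answers safety-critical questions is retrained many times, and each version must be checked before deployment. The check uses data gathered by earlier versions, and its outcome affects which versions come next.

Guo, Prinster, Saria and Liu [1] formalize this as high-probability risk control for online policy learning. They pool past calibration data, add a bootstrap margin to each candidate's estimated risk, and deploy a candidate whose upper bound meets the tolerance. Their guarantee is asymptotic. It assumes a fixed family of candidates, and logging policies that are uniformly positive, lie in a finite-dimensional affine family, and stabilize. It therefore leaves open the case that motivates the problem, in which the candidates are learned. We ask whether learned policies can be certified with the margin that would be appropriate if all policies had been fixed in advance. There are two obstacles.

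The first is reuse. Even with separate training and calibration sets, each certificate tells the learner something about the calibration set. For bounded queries on an i.i.d. sample, the cost of this leakage was recently determined by Gribelyuk et al. [5].

The second is uneven coverage. Importance weights can be large, and the general cost of reuse grows with their range. Consider one candidate per round and an i.i.d. holdout. Ignoring logarithms, the bound of [5] gives margin $|\mathcal A|/\sqrt t$ under uniform logging. If the weights have only a bounded second moment, it gives $t^{-1/4}$ after optimal clipping. The corresponding margins for a fixed policy are $\sqrt{|\mathcal A|/t}$ and $t^{-1/2}$. In online learning the holdout is not even i.i.d., since the learner influences where it is collected.

We attain the fixed-policy margin up to logarithms, for every learner and every realized sequence of logging policies, when the calibration records are hidden and either $K$ is constant or the context distribution is known. The reason is that every policy's risk is a linear functional of one bounded regression function. We answer from a public model of that function and use the hidden records only to correct the model. Corrections wear out the records they touch. We show that only a fraction of the sampling mass can wear out, so logarithmically many reserve samples suffice.

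## 2 Preliminaries and Related Work

### 2.1 Online Policy Learning with Hidden Calibration Data

Contexts lie in a standard Borel space, and actions in a finite or countable set $\mathcal A$. A record collected under a policy $b$ is $Z=(X,A,L)$, where $X\sim\nu$, $A\sim b(\cdot\mid X)$, and the loss $L\in[0,1]$ has conditional mean $\mu(X,A)$. The risk of a policy is $\ell(\pi)=\mathbb E_\pi\,\mu(X,A)$.

In round $t\le T$, a policy $b_t$ is deployed and a batch of independent calibration records is drawn under it. The learner then submits at most $K$ policies, one at a time. For each, the evaluator returns an interval $[\underline\ell(\pi),\overline\ell(\pi)]$. Before round 1, every interval is $[0,1]$.

Fix a failure probability $\delta\in(0,1)$. Let $J$ be the least positive integer with $2^J\ge16J^3KT$, and set
$$u=2J+\log(1/\delta),\qquad \kappa=16u^2,\qquad \rho=3J\kappa .$$
Then $J\ge16$ and $u=O(\log(2KT/\delta))$. The letter $C$ denotes an absolute constant, and $\widetilde O$ hides powers of logarithms.

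**Assumption 1.**

1. **Stationarity.** The distribution $\nu$ and the law of $L$ given $(X,A)$ do not change.
2. **Hidden records.** Submitted and deployed policies are measurable functions of the earlier intervals and of randomness independent of the calibration draws and the evaluator's noise.
3. **Known policies.** The evaluator can compute every submitted or deployed policy at any $(x,a)$.
4. **Batch size.** Each round supplies $J^2+J$ calibration records.

**Remark.** Condition 2 allows a separate training stream collected under the deployed policies, as in [1]. It even allows the learner to know $\nu$ and $\mu$. A larger batch can be treated as several rounds with the same policy.

### 2.2 Feedback Covariate Shift and Holdout Reuse

**Feedback Covariate Shift.** Conformal methods handle history-dependent sampling through permutation weights [3, 4]. Conformal policy control [2] uses these weights to bound the expected risk of a selected policy, up to a stability term. Guo et al. [1] freeze the realized policies and approximate the weights by Sinkhorn scaling. Off-policy confidence sequences [12] allow adaptive logging but do not evaluate a newly learned policy on earlier data. Uniform bounds [13] do so, at a cost that depends on the complexity of a fixed policy class.

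**Adaptive Data Analysis.** Differential privacy answers $k$ adaptive bounded queries to accuracy $\varepsilon$ with $\widetilde O(\sqrt k/\varepsilon^2)$ samples [6, 7]. There are variance-sensitive [10] and growing-data [11] versions. Gribelyuk et al. [5] improve the bound to $\widetilde O(\sqrt k/\varepsilon+1/\varepsilon^2)$. The $\sqrt k/\varepsilon$ term is necessary for general queries [8, 9].

**Beyond General Queries.** Section 3.2 adopts the architecture of [5]: reweighted blocks form a hierarchy in which corrections become rarer toward the top. We prove a version for records collected under feedback, with a budget for each record and no charge for answers that were already right. Combined with the loss model of Section 3.3, it removes both the range of the weights and the $\sqrt k$ term from the cost of using the observed losses. Appendix A credits the other ingredients.

## 3 Method

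We first identify the target margin, and then describe the evaluator and the controller. Appendix B gives the exact procedures.

### 3.1 Pooled Weights and the Oracle Margin

A *fold* receives one record $Z_i$ from each round $i$. For a function $\phi(i,z)$ that vanishes on rounds not yet collected, write
$$S\phi=\sum_i\phi(i,Z_i),\qquad \bar S\phi=\sum_i\mathbb E_{Z\sim b_i}\,\phi(i,Z).$$
In $\bar S$, the realized policies and $\phi$ are held fixed and $Z$ is fresh. Thus $\bar S$ is the same for all folds.

After round $t\ge1$, let $N_t=\sum_{i\le t}b_i$. The pooled weight of a candidate $\pi$ is $W=\pi/N_t\in[0,\infty]$, with $0/0=0$. For $s>0$, put
$$v_s(i,x,a)=\mathbf 1\{i\le t\}\min\{1,W(x,a)/s\},\qquad \Gamma_{t,\pi}(s)=\mathbb E_\pi\min\{1,W/s\}.$$
The function $\Gamma_{t,\pi}$ is continuous and nonincreasing, and tends to 1 as $s\downarrow0$. We call its unique fixed point $\sigma_t(\pi)\in(0,1]$ the **oracle margin**.

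**Proposition 1 (Oracle margin).**

1. If $\Gamma_{t,\pi}(s)\le s$, then $\bar Sv_s^2\le1$ and $0\le\ell(\pi)-s\,\bar S(v_s\mu)\le s$.
2. With $\bar b_t=N_t/t$,
$$\frac1{1+\sqrt t}\le\sigma_t(\pi)\le\sqrt{\frac{\mathbb E_\pi[\pi/\bar b_t]}{t}}.$$
3. Fix any $\nu,b_1,\dots,b_t,\pi$ in advance, and collect $m$ records per round. Suppose an interval covers $\ell(\pi)$ with probability at least $0.95$ under every loss law. When the losses are fair coin flips, its width is at least $\sigma_t(\pi)/(4\sqrt m)$ with probability at least $1/2$.

**Remark.** The upper bound in part 2 is the usual scale of importance sampling error. Part 3 holds for each individual design, so no guarantee that is uniform over loss laws can improve on $\sigma_t(\pi)$ by more than the batch-size factor.

### 3.2 Auditing a Guess with Per-Record Budgets

An *audit chain* has $J$ folds, with sums $S_1,\dots,S_J$, and keeps a weight in $[0,2]$ for each record. A call $\mathrm{Audit}(g,\theta)$ presents a function $g(i,z)\in[0,1]$, vanishing on uncollected rounds, and a guess $\theta$ for $\bar Sg$.

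The chain compares the weighted sums of $g$ on neighbouring folds, with noise. If two folds disagree, it moves their weights toward agreement and returns RETRY. Otherwise it compares the first fold with $\theta$ and returns UP, DOWN or OK. We call UP and DOWN *corrections*. A call is *charged* unless it returns OK.

A *user* of the chain chooses the calls and the logging policies. It sees only the verdicts and its own independent randomness, but it may know the environment.

**Lemma 2 (Audit chain).** Suppose the environment is stationary and that, for every sequence of verdicts and every value of its randomness, the user satisfies:

- **(Count)** it makes at most $2^J/(2J)$ calls;
- **(Row)** $\bar Sg^2\le1$ in every call;
- **(Column)** $\sum_{\text{charged calls}}g(i,z)^2\le2$ for every $(i,z)$.

Then, with probability at least $1-\delta/(J+1)$, the following hold throughout the run:

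1. retries never outnumber corrections;
2. UP implies $\bar Sg>\theta+\rho$, and DOWN implies $\bar Sg<\theta-\rho$;
3. OK implies $|\bar Sg-\theta|\le3\rho$.

**Remark.** Like the doubly stochastic constraint in [1], these conditions bound the rows and columns of a matrix indexed by queries and records. Here the rows control variance, and the columns control what is revealed about each record.

### 3.3 A Public Loss Model with Tiers

The column condition is the difficulty, because a learner can make all its candidates depend on the same few records. We enforce it by using $J$ separate chains, called *loss chains*.

Each *location* $(i,x,a)$ has a model value $\widehat\mu(i,x,a)$, a *tier* and an amount of *wear*. To evaluate $\pi$, we choose a scale $s$ with $\Gamma_{t,\pi}(s)\le s$ and split $v_s$ by tier. The piece $v$ in tier $\tau$ is audited by loss chain $\tau$, with $g=vL$ and the model's prediction $\bar S(v\widehat\mu)$ as the guess. A correction moves $\widehat\mu$ by $\pm v$. Every charged call adds $v^2$ to the wear. A location whose wear reaches 1 moves to the next tier, where different records serve it.

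Both $\Gamma_{t,\pi}(s)$ and $s\,\bar S(v\widehat\mu)$ are $\nu$-averages of known $[0,1]$-valued functions. If $\nu$ is unknown, one further chain estimates them from contexts alone. Importance weights do not enlarge the range of these functions. In total there are $J+1$ chains and $J^2+J$ folds.

### 3.4 Policy Control

Let $\alpha$ be the risk tolerance. The selection rule of [1] applies unchanged: deploy any candidate with $\overline\ell(\pi)\le\alpha$, or else a fallback $\pi_{\rm safe}$.

That rule may never explore a poorly covered candidate, so we also study a second rule. Suppose $\ell(\pi_{\rm safe})\le\alpha-\gamma$ for a known $\gamma\in(0,1]$. Suppose also that records carry a reward in $[0,1]$ with a stationary conditional law, and write $r(\pi)$ for the mean reward. A second evaluator, with its own records, gives reward intervals $[\underline r,\overline r]$.

Before round $t$, the learner proposes a set $\Pi_t$ of at most $K$ policies, including $\pi_{\rm safe}$. Let $\pi_t$ maximize $\overline r$ over $\{\pi\in\Pi_t:\underline\ell(\pi)\le\alpha\}$, with $\pi_t=\pi_{\rm safe}$ if this set is empty. Deploy
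$$b_t=\lambda_t\pi_t+(1-\lambda_t)\pi_{\rm safe},\qquad \lambda_t=\frac{\gamma}{\gamma+(\overline\ell(\pi_t)-\alpha)_+}.\tag{1}$$

## 4 Theoretical Analysis

Theorem 3 bounds the widths of the intervals. Corollary 4 and Theorem 5 derive risk control and regret from it, and Proposition 6 shows why the records must be hidden.

**Theorem 3 (Near-oracle intervals for learned policies).** Under Assumption 1, the following holds with probability at least $1-\delta$. For every $1\le t\le T$ and every policy $\pi$ submitted after round $t$, the interval of Algorithm 3 contains $\ell(\pi)$ and has width at most
$$d_t(\pi)=C\Big(u^4\,\sigma_t(\pi)+u^9\sqrt{K/t}\Big).$$
If $\nu$ is known, the second term is absent.

**Remark.** By Proposition 1, the width is within polylogarithmic factors of the fixed-policy lower bound when $K$ is constant, and for every $K$ when $\nu$ is known. The second term has a known source. With two actions and $L=A$, the risk of a policy is the mean of an arbitrary bounded function of the context. The lower bound for general adaptive queries [8, 9], with about $Kt$ queries and $\widetilde O(t)$ samples, then has this order up to logarithms.

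**Proof Sketch:** In a chain, each retry lowers a convex potential. The potential of a fold can fall only in proportion to the number of times that fold has affected the run. With geometric weights on the folds, these two facts imply that the top fold never affects the run, so it stays accurate. Each correction then lowers the squared error of the public model on the current tier. Hence the corrections in a tier are bounded by a fraction of its mass, and so is the mass that wears out. The tiers shrink geometrically and the reserve is never exhausted. Appendices D and E give the complete proof.

**Corollary 4 (Finite-sample risk control at every round).** Suppose Assumption 1 holds and $\ell(\pi_{\rm safe})\le\alpha$. Deploy in each round either $\pi_{\rm safe}$ or a candidate with $\overline\ell(\pi)\le\alpha$. With probability at least $1-\delta$, all deployed policies have risk at most $\alpha$, and every candidate submitted after round $t$ with $\ell(\pi)\le\alpha-d_t(\pi)$ is certified.

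**Theorem 5 (Regret against each round's best safe candidate).** Use rule (1) under the conditions of Section 3.4, with Assumption 1 holding for both evaluators. Define
$$r_t^*=\max\{r(\pi):\pi\in\Pi_t,\ \ell(\pi)\le\alpha\},\qquad \mathcal C_T=\int\sum_a\max_{t\le T}\pi_t(a\mid x)\,\nu(dx)\le|\mathcal A|.$$
With probability at least $1-2\delta$, we have $\ell(b_t)\le\alpha$ for all $t\le T$, and
$$\sum_{t=1}^T\big(r_t^*-r(b_t)\big)\le\frac C\gamma\Big(u^5\sqrt{\mathcal C_TT}+u^9\sqrt{KT}\Big).$$
If $\nu$ is known, the second term is absent.

**Remark.** The benchmark may switch to a newly learned policy in every round. The candidates may be deterministic, and all data come from the safe policies $b_t$. The bound contains no measure of the complexity of the learner's policy class.

**Proposition 6 (Hiding is necessary).** Suppose the learner may see the calibration contexts. Take two actions and uniform logging, so that $\sigma_t(\pi)\le\sqrt{2/t}$ for all $\pi$. For each $t$ there is a known $\nu$ with the following property. Any evaluator with coverage $1-\delta$ for all loss laws and learners returns, for some loss law and learner, an interval of width at least $0.8$ with probability at least $1-2\delta$.

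## 5 Conclusion

With a hidden calibration set and polylogarithmic batches, a constant number of arbitrary learned policies per round can be certified at the fixed-policy margin, up to logarithms. This gives finite-sample safety at every round and, for finitely many actions and a fallback with slack, root-$T$ regret against the best safe candidate of each round.

The result concerns rates. The logarithmic factors and constants are large, we report no experiments, and the intervals are not asymptotically exact as those of [1] are under their assumptions. The proof also needs one fixed scalar loss, so it does not cover loss functions chosen by the learner.

## References

[1] Y. Guo, D. Prinster, S. Saria, A. Liu. High probability risk control for online policy learning. arXiv:2611.13163, 2026.

[2] D. Prinster, C. Fannjiang, J. W. Park, K. Cho, A. Liu, S. Saria, S. Stanton. Conformal policy control. *ICML*, 2026.

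[3] C. Fannjiang, S. Bates, A. Angelopoulos, J. Listgarten, M. Jordan. Conformal prediction under feedback covariate shift for biomolecular design. *PNAS*, 2022.

[4] D. Prinster, S. Stanton, A. Liu, S. Saria. Conformal validity guarantees exist for any data distribution (and how to find them). *ICML*, 2024.

[5] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

[6] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[7] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

[8] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

[9] X. Lyu, K. Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396, 2024.

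[10] V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018.

[11] N. Marchant, B. Rubinstein. Adaptive data analysis for growing data. *NeurIPS*, 2025.

[12] I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, P. Mineiro. Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768, 2022.

[13] A. Bibaut, A. Chambaz, M. Dimakopoulou, N. Kallus, M. van der Laan. Risk minimization from adaptively collected data. arXiv:2106.01723, 2021.

[14] E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

[15] A. Strehl, J. Langford, L. Li, S. Kakade. Learning from logged implicit exploration data. *NeurIPS*, 2010.

[16] Y.-X. Wang, A. Agarwal, M. Dudík. Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*, 2017.

[17] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

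[18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[19] J. S. Huh. Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732, 2026.

[20] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

[21] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.

[22] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.

[23] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. *AISTATS*, 2021.

[24] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A Related Work

**Pooled Weights.** The weight $\pi/N_t$ is the balance heuristic [14]. Its clipped form appears in [15], and [2] uses mixture weights in practice. Proposition 1(3) is a standard two-point argument of the kind used in [16].

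**Public Models.** Answering from a public model that is corrected only when wrong is the idea of private multiplicative weights [17]. Our squared-error update is the one used for multicalibration [18]. Huh [19] studies adaptive bounded queries when the distribution is dense with respect to a known measure. The tiers are our addition. They are what makes the error depend on the variance of each query rather than on its range.

**Stability.** Per-record privacy budgets come from [20], and charging only the tests that fire comes from [21, 22]. Lemma D.2 uses the exchange argument of [7], and Lemma D.3 uses the description-length argument of [6].

**Safe Exploration.** Combining optimism with a strictly safe fallback is standard in constrained bandits [23]. The quantity $\mathcal C_T$ and the potential argument in Appendix F follow the coverability analysis of [24].

## B Algorithm

Each occurrence of $\xi$ is a fresh logistic variable, with $\mathbb P(\xi>x)=1/(1+e^{x/(16u)})$.

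**Algorithm 1: Audit$(g,\theta)$.** The chain stores functions $h_1,\dots,h_J$ of $(i,z)$, initially zero.

1. For each $j$, set $w_j=\min\{2,(1+h_j)_+\}$ and $E_j=S_j(w_jg)$.
2. For $j=2,\dots,J$ and $\epsilon\in\{1,-1\}$: if $\epsilon(E_{j-1}-E_j)+\xi>2\kappa$, set $h_{j-1}\leftarrow h_{j-1}-2\epsilon g$ and $h_j\leftarrow h_j+\epsilon g$, and return RETRY.
3. If $E_1-\theta+\xi>2\rho$, return UP.
4. If $\theta-E_1+\xi>2\rho$, return DOWN. Otherwise return OK.

**Algorithm 2: Mean$(f)$ after round $t$,** for a $[0,1]$-valued function $f$ of the context. If $\nu$ is known, return $\int f\,d\nu$ and define $\zeta_t=0$. Otherwise define $H=7J^3K$ and $\zeta_t=3\rho\sqrt{H/t}$, and use the context chain as follows.

1. Set $g(i,z)=\mathbf 1\{i\le t\}f(x)/\sqrt{Ht}$ and $I=[0,1]$.
2. Let $p$ be the midpoint of $I$, and call Audit$(g,p\sqrt{t/H})$.
3. On OK, return $p$. On UP or DOWN, replace $I$ by its upper or lower half, respectively.
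4. If $I$ has been halved $J$ times, return its midpoint. Otherwise go to step 2.

**Algorithm 3: Evaluate$(\pi)$ after round $t$.** Every location starts with model value 0, tier 1 and wear 0. This state persists across evaluations.

1. Find the smallest $s\in\{2^{-1},\dots,2^{-J}\}$ with $\widehat\Gamma(s)+\zeta_t\le s$, where
$$\widehat\Gamma(s)=\mathrm{Mean}\Big(x\mapsto\sum_a\pi(a\mid x)\min\{1,W(x,a)/s\}\Big).$$
If there is none, return $[0,1]$.
2. For $\tau=1,\dots,J$, repeat the following until the verdict is OK.
   - Set $v=v_s\mathbf 1\{\text{tier}=\tau\}$ and
   $$\theta_\tau=\frac1s\,\mathrm{Mean}\Big(x\mapsto s\sum_{i\le t}\sum_ab_i(a\mid x)\,v(i,x,a)\,\widehat\mu(i,x,a)\Big).$$
   - Call Audit$(vL,\theta_\tau)$ on loss chain $\tau$.
   - On UP, set $\widehat\mu\leftarrow\min\{1,\widehat\mu+v\}$. On DOWN, set $\widehat\mu\leftarrow(\widehat\mu-v)_+$.
   - If the call was charged, add $v^2$ to the wear. Wherever the wear is now at least 1, raise the tier by one and reset the wear to 0.
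3. Return the interval with centre $s\sum_\tau\theta_\tau$ and radius $(3J\rho+1)s$, intersected with $[0,1]$.

The function passed to Mean in step 2 lies in $[0,1]$ because $sN_t\min\{1,W/s\}\le\pi$.

**Stopping rule.** The evaluator stops, and returns $[0,1]$ from then on, as soon as either of the following occurs:

- retries outnumber corrections on some chain;
- the total number of charged calls on the loss chains reaches the number of completed rounds $t\ge1$.

## C Proof of Proposition 1

Write $\int F=\int\sum_aF(x,a)\,\nu(dx)$, $v=\min\{1,W/s\}$, $\Gamma=\Gamma_{t,\pi}$ and $\sigma=\sigma_t(\pi)$.

**Part 1.** We have $sN_tv=\min\{sN_t,\pi\}$. Hence
$$\bar Sv_s^2=\int N_tv^2\le\frac1s\int\pi v=\frac{\Gamma(s)}s\le1.$$
The difference $\pi-sN_tv$ lies in $[0,\pi]$ and vanishes unless $v=1$, so it is at most $\pi v$. Integrating it against $\mu$ gives $0\le\ell(\pi)-s\bar S(v_s\mu)\le\Gamma(s)\le s$.

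**Part 2.** The upper bound follows from $\sigma=\Gamma(\sigma)\le\mathbb E_\pi W/\sigma$. For the lower bound, apply part 1 with $s=\sigma$ and $\mu\equiv1$. By Cauchy–Schwarz, $1\le\sigma+\sigma\bar Sv_\sigma\le\sigma+\sigma\sqrt t$.

**Part 3.** Take $s=\sigma$. Compare Bernoulli losses with means $1/2$ and $1/2+v/(4\sqrt m)$. The two risks differ by $\Gamma(\sigma)/(4\sqrt m)=\sigma/(4\sqrt m)$. Since $\mathrm{KL}(\mathrm{Ber}(\tfrac12+x)\,\|\,\mathrm{Ber}(\tfrac12))\le4x^2$, the divergence between the two data laws is at most $\frac14\int N_tv^2\le\frac14$. By Pinsker's inequality, their total variation distance is below $0.36$. Under the first law, the interval therefore contains both risks with probability at least $1-0.1-0.36>1/2$. ∎

## D Proof of Lemma 2

Represent each record as a function of its logging policy and a *seed*, consisting of a context and two uniform variables. Seeds are independent across rounds and folds.

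A *test* is one noisy comparison in Algorithm 1, and it *fires* if its inequality holds. A call has at most $2J$ tests, so a run has at most $2^J$. At most one test fires in a call, and the call is charged exactly when one does. The *transcript* is the list of test outcomes. Together with the user's randomness, it determines all policies, all calls and all functions $h_j$.

At any moment, let $M_1$ be the number of corrections so far. For $2\le j\le J$, let $M_j$ count the retries caused by folds $j-1$ and $j$, and put $M_{J+1}=0$. Then $m_j=M_j+M_{j+1}$ counts the fired tests that involve fold $j$, and $\|h_j\|_\infty\le2m_j$.

We use the elementary inequality
$$e^{x-x^2}\le1+x\qquad(|x|\le1/2).\tag{2}$$

**Lemma D.1 (Stability).** Fix a fold, and condition on the user's randomness and the seeds of the other folds. Let $P_\omega$ be the law of the transcript when this fold has seeds $\omega$. If $\omega$ and $\omega'$ differ in one round, then every $[0,1]$-valued function $G$ of the transcript satisfies
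$$\mathbb E_{P_\omega}G\le e^{1/2}\,\mathbb E_{P_{\omega'}}G+e^{-u}/T.$$

*Proof.* Let $i$ be the round. Along a transcript, let $z$ and $z'$ be the records that $b_i$ produces from the two seeds. Consider a test in a call with function $g$. Let $p$ and $p'$ be its conditional firing probabilities under the two laws, and put $d=\operatorname{logit}p-\operatorname{logit}p'$. Before round $i$ we have $d=0$. Afterwards, since weights lie in $[0,2]$,
$$|d|\le\frac{2\max\{g(i,z),g(i,z')\}}{16u}.$$
Put $q=4u$. Then $|qd|\le1/2$, and the column condition gives $\sum_{\rm fired}(qd)^2\le\frac14(2+2)=1$ along every transcript.

Let $D=1+p'(e^d-1)$. The likelihood ratio of the test's outcome is $e^d/D$ if it fires and $1/D$ otherwise. By (2) and Bernoulli's inequality,
$$1-p'+p'e^{qd-(qd)^2}\le1+p'qd\le D^q.$$
Thus, if $\mathcal R$ is the running likelihood ratio, $\mathcal R^q\exp(-\sum_{\rm fired}(qd)^2)$ is a supermartingale under $P_{\omega'}$. At the end of the run,
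$$\mathbb E_{P_\omega}\mathcal R^{q-1}=\mathbb E_{P_{\omega'}}\mathcal R^q\le e.$$
Markov's inequality gives $P_\omega(\mathcal R>e^{1/2})\le e^{3/2-2u}\le e^{-u}/T$. Splitting $\mathbb E_{P_\omega}G$ on this event proves the claim. ∎

**Lemma D.2 (Generalization within a factor of two).** Let $\phi(i,z)\in[0,1]$ be determined by the transcript and the user's randomness, and vanish on uncollected rounds. For each fold $j$, each of the events
$$\bar S\phi>2S_j\phi+12u,\qquad S_j\phi>2\bar S\phi+12u$$
has probability at most $e^{-u}$.

*Proof.* Condition as in Lemma D.1. Let $Y$ be either $\bar S\phi-2S_j\phi$ or $S_j\phi-2\bar S\phi$, and let $\psi(y)=\min\{1,e^{y/12-u}\}$. Let $\omega_i'$ be an independent copy of the seed $\omega_i$. Write $\phi_i$ and $\phi_i'$ for the values of $\phi(i,\cdot)$ at the records that $b_i$ produces from these two seeds.

For a fixed transcript, replacing $\omega_i$ by $\omega_i'$ changes $Y$ by at most 2, and hence $\psi(Y)$ by a factor of at most $e^{1/6}$. Use Lemma D.1 to draw the transcript with $\omega_i'$ in place of $\omega_i$, and then exchange the names of the two seeds. Since $e^{1/2+1/6}<2$, this gives
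$$\mathbb E[\phi_i'\psi(Y)]\le2\,\mathbb E[\phi_i\psi(Y)]+e^{-u}/T.$$
The same argument gives this inequality with $\phi_i$ and $\phi_i'$ interchanged.

Now $\sum_i\phi_i=S_j\phi$, while $\sum_i\phi_i'$ has conditional mean $\bar S\phi$ given $\omega$ and the transcript. Summing over $i$ yields $\mathbb E[Y\psi(Y)]\le e^{-u}$ for both choices of $Y$. Finally,
$$y\psi(y)\ge12u\,\mathbf 1\{y\ge12u\}-5e^{-u}\qquad\text{for all }y.$$
Hence $\mathbb P(Y\ge12u)\le6e^{-u}/(12u)\le e^{-u}$. ∎

**Lemma D.3 (Few firings limit overfitting).** Fix a fold $j$, and let $c_j$ be $h_j$ clipped to $[-1,1]$. With probability at least $1-e^{-u}$, after every call,
$$S_j(c_j+c_j^2/2)-\bar Sc_j\ge-4u\,m_j.$$

*Proof.* Number the tests in order of execution. Condition on the user's randomness, the sequence of noise variables, and the seeds of the other folds. For a set $I\subseteq\{1,\dots,2^J\}$, define the *$I$-run* as follows: a test involving fold $j$ fires exactly when its number is in $I$, and all other tests are evaluated normally. The $I$-run does not depend on the seeds of fold $j$.

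For nonempty $I$, let $c$ be the final value of $c_j$ in the $I$-run. Form $S_j$ and $\bar S$ with the policies of that run. Under the conditioning, $c$ is fixed and the records of fold $j$ are independent. By (2), $e^{-c/2-c^2/4}\le1-c/2$. Therefore
$$\mathbb E\exp\Big(-\tfrac12\big[S_j(c+c^2/2)-\bar Sc\big]\Big)\le1.$$
The bracket is thus below $-4u|I|$ with probability at most $e^{-2u|I|}$. A union bound over $I$ costs at most $\sum_{m\ge1}(2^Je^{-2u})^m\le e^{-u}$.

At any moment of the real run, let $I$ be the set of fired tests involving fold $j$, so that $|I|=m_j$. The real run agrees with the $I$-run up to this moment, and $h_j$ never changes afterwards in the $I$-run. The bound therefore applies. If $m_j=0$, then $c_j=0$ and the claim is trivial. ∎

**Proof of Lemma 2.**

**Step 1: the good event.** We require four things.

(a) Every noise variable satisfies $|\xi|\le\kappa$. This fails with probability at most $2\cdot2^Je^{-u}$.

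(b) For every call and every fold, $S_jg^2\le13u$, and after the call,
$$\bar S(h_j-1)_+\le2S_j(h_j-1)_++24u\,m_j.$$
Apply Lemma D.2 to $g^2$, using the row condition, and to $(h_j-1)_+/(2m_j)$. Take the zero function if the call does not occur or, in the second case, if $m_j=0$. There are at most $2^J/2$ pairs of a call and a fold, so this fails with probability at most $2^Je^{-u}$.

(c) Lemma D.3 holds for every fold. This fails with probability at most $Je^{-u}$.

(d) Every call of the $\emptyset$-run for fold $J$ satisfies $|S_Jg-\bar Sg|\le u+1$. These calls and policies are independent of the seeds of fold $J$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ and the row condition give $\mathbb Ee^{\pm(S_Jg-\bar Sg)}\le e$. So this fails with probability at most $2^Je^{-u}$.

The total failure probability is at most $5\cdot2^Je^{-u}\le5\delta2^{-J}\le\delta/(J+1)$. Assume (a)–(d) from now on.

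**Step 2: each retry lowers a potential.** Let $\varphi(0)=0$ and $\varphi'(y)=\min\{2,(1+y)_+\}$. Define
$$\Psi_j(h)=S_j\varphi(h)-\bar Sh,\qquad\Psi=\sum_{j=1}^J2^j\,\Psi_j(h_j).$$
Initially $\Psi=0$. New records do not change $\Psi$, since each $h_j$ vanishes on a new round. Because $\varphi'$ is 1-Lipschitz,
$$\Psi_j(h_j+\eta g)\le\Psi_j(h_j)+\eta(E_j-\bar Sg)+\tfrac12\eta^2S_jg^2.$$
At a retry between folds $j-1$ and $j$, the terms containing the unknown $\bar Sg$ cancel. By (a) and (b), the change in $\Psi$ is at most
$$2^j\Big[-\epsilon(E_{j-1}-E_j)+S_{j-1}g^2+\tfrac12S_jg^2\Big]\le-2^j(\kappa-20u).$$
With $\Sigma=\sum_{j\ge2}2^jM_j$, we obtain
$$\Psi\le-(\kappa-20u)\Sigma.\tag{3}$$

**Step 3: the potential cannot fall far.** Pointwise,
$$\varphi(h_j)=c_j+c_j^2/2+2(h_j-1)_+,\qquad h_j\le c_j+(h_j-1)_+.$$
By (b) and (c), $\Psi_j(h_j)\ge-4um_j-24um_j$. Hence
$$\Psi\ge-28u\sum_{j=1}^J2^j(M_j+M_{j+1})=-56uM_1-42u\Sigma.$$
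Together with (3), this gives $(\kappa-62u)\Sigma\le56uM_1$. Since $\kappa\ge118u$, we have $\Sigma\le M_1$ after every call. In particular, retries never outnumber corrections. Also $2^JM_J\le M_1<2^J$, so $M_J=0$ throughout.

**Step 4: the verdicts are correct.** Since $M_J=0$, the real run is the $\emptyset$-run for fold $J$, and $w_J\equiv1$. By (d), $|E_J-\bar Sg|\le u+1$. If a call does not return RETRY, then (a) gives $|E_{j-1}-E_j|\le3\kappa$ for all $j\ge2$. Therefore
$$|E_1-\bar Sg|\le3\kappa(J-1)+u+1\le\rho-\kappa.$$
The last two tests have threshold $2\rho$ and noise of size at most $\kappa$. This gives the claims about UP, DOWN and OK. ∎

## E Proofs of Theorem 3 and Corollary 4

For each chain, regard the learner, the controller and all other chains together as its user. Assumption 1 makes this a valid user.

**Step 1: the context estimates are accurate.** Consider everything up to the end of the evaluations after round $t$. Whatever the verdicts, the stopping rule allows at most $t$ charged calls on the loss chains. These chains also make at most $JKt$ uncharged calls. Mean is therefore invoked at most $2JKt+t+1\le3JKt$ times.

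It follows that the context chain makes at most $3J^2Kt$ corrections. By the stopping rule, it makes at most $7J^2Kt$ charged calls. Over the whole run it makes at most $8J^2KT\le2^J/(2J)$ calls, so the count condition holds.

The row condition holds because $\bar Sg^2\le1/H$. For the column condition, the $n$-th charged call occurs after a round $t\ge\lceil n/(7J^2K)\rceil$ and has $g^2\le1/(Ht)$. The total at any point is at most
$$\frac{7J^2K(1+\log T)}{H}\le1.$$

Lemma 2 thus applies. On its event, the interval $I$ in Algorithm 2 always contains $\int f\,d\nu$, and OK implies an error of at most $\zeta_t$. After $J$ halvings the error is at most $2^{-J}\le\zeta_t$. So every output of Mean is within $\zeta_t$ of the truth. If $\nu$ is known, this holds trivially.

**Step 2: Lemma 2 applies to the loss chains.** Each loss chain makes at most $KT+T$ calls, so the count condition holds. Chain $\tau$ charges a location only while it is in tier $\tau$, where its wear is below 1. Each charge adds at most 1, and $g=vL\le v$. The column condition therefore holds for every verdict sequence.

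For the analysis only, let the user halt just before any call that would violate the row condition. This is permitted because a user may know the environment. Lemma 2 applies to this halted user.

On the event of Step 1, the chosen scale satisfies $\Gamma_{t,\pi}(s)\le s$ and $s\ge\zeta_t$. Proposition 1(1) then gives, in every call,
$$\bar Sv^2\le1,\qquad|\theta_\tau-\bar S(v\widehat\mu)|\le\zeta_t/s\le1.\tag{4}$$
So no halt occurs on that event. By a union bound, with probability at least $1-\delta$ the conclusions of Lemma 2 hold for all $J+1$ chains in the real run. Assume this from now on. In particular, the first stopping condition never occurs.

**Step 3: the tiers shrink geometrically.** Fix a moment during the evaluations after round $t$. Let $U_\tau$ be the set of locations with $i\le t$ whose tier is at least $\tau$, and let $n_\tau=\bar S\mathbf 1_{U_\tau}$. Then $n_1=t$. Let $B_\tau$ be the number of charged calls on loss chain $\tau$ so far.

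At an UP verdict, Lemma 2 and (4) give $\bar S\big(v(\mu-\widehat\mu)\big)>\rho-1$. Adding $v$ to the model therefore lowers $\bar S(\widehat\mu-\mu)^2$, taken over the collected rounds, by at least $2(\rho-1)-1\ge8$. Clipping to $[0,1]$ cannot raise it. The DOWN case is symmetric.

Each location occupies tier $\tau$ during a single stretch of time. During that stretch only chain $\tau$ changes its model value, and outside it chain $\tau$ never does. The reductions in its squared error due to chain $\tau$ therefore telescope to at most 1, and they are zero outside $U_\tau$. So chain $\tau$ has made at most $n_\tau/8$ corrections. Retries do not outnumber corrections, and hence
$$B_\tau\le n_\tau/4.$$

Every location in $U_{\tau+1}$ has received wear at least 1 from chain $\tau$. By (4), each charged call adds wear of total $\bar S$-mass at most 1. Thus
$$n_{\tau+1}\le B_\tau.$$

By induction, $B_\tau\le4^{-\tau}t$. Hence $\sum_\tau B_\tau\le t/3$, and the second stopping condition never occurs. Moreover $B_J\le4^{-J}T<1$, so no location ever leaves tier $J$.

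**Step 4: coverage.** During stage $\tau$ of an evaluation, locations move only from tier $\tau$ to tier $\tau+1$. Let $v^{(\tau)}$ be the piece accepted at the end of that stage. It is the restriction of $v_s$ to the locations that finish the evaluation in tier $\tau$. By Step 3, these pieces sum to $v_s$.

Each OK verdict gives $|\theta_\tau-\bar S(v^{(\tau)}\mu)|\le3\rho$. Summing and using Proposition 1(1),
$$\Big|s\sum_\tau\theta_\tau-\ell(\pi)\Big|\le(3J\rho+1)s.$$
So the returned interval contains $\ell(\pi)$.

**Step 5: width.** Put $s_0=\sigma_t(\pi)+2\zeta_t$. By Proposition 1(2), $s_0\ge2^{-J}$. Every grid point $s\ge s_0$ passes step 1 of Algorithm 3, because
$$\widehat\Gamma(s)+\zeta_t\le\Gamma_{t,\pi}(\sigma_t(\pi))+2\zeta_t=s_0.$$
If $s_0\le1/2$, the chosen scale is therefore at most $2s_0$, and the width is at most $16J\rho s_0$. If $s_0>1/2$, the same bound holds because the width never exceeds 1. Finally, $J\rho=O(u^4)$ and $\zeta_t=O(u^{9/2}\sqrt{K/t})$, with $\zeta_t=0$ for known $\nu$. This proves Theorem 3. ∎

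**Proof of Corollary 4.** On the event of Theorem 3, every candidate satisfies $\ell(\pi)\le\overline\ell(\pi)\le\ell(\pi)+d_t(\pi)$. Both claims follow. ∎

## F Proof of Theorem 5

Apply Theorem 3 to each evaluator, regarding the other as part of the learner. Both conclusions hold with probability at least $1-2\delta$. Assume that they do.

**Step 1: safety.** By (1),
$$\ell(b_t)-\alpha\le\lambda_t(\overline\ell(\pi_t)-\alpha)_+-(1-\lambda_t)\gamma=0.$$

**Step 2: regret in one round.** Round 1 contributes at most 1. For $t\ge2$, write $d=d_{t-1}(\pi_t)$. Every safe candidate has $\underline\ell\le\alpha$, so $r_t^*\le\overline r(\pi_t)\le r(\pi_t)+d$. Since $\underline\ell(\pi_t)\le\alpha$, we also have
$$1-\lambda_t=\lambda_t(\overline\ell(\pi_t)-\alpha)_+/\gamma\le\lambda_td/\gamma.$$
Therefore
$$r_t^*-r(b_t)\le\lambda_td+(1-\lambda_t)\le\frac2\gamma\,\lambda_t\,d_{t-1}(\pi_t).\tag{5}$$

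**Step 3: summing the oracle margins.** Fix $s\in(0,1]$. Since $\Gamma$ is nonincreasing, $\sigma_{t-1}(\pi_t)\le s+\Gamma_{t-1,\pi_t}(s)$.

Fix $(x,a)$ with $p=\max_t\pi_t(a\mid x)>0$. Put $y_t=\lambda_t\pi_t(a\mid x)\le p$ and $Y_t=\sum_{i\le t}y_i\le N_t(a\mid x)$. Then
$$\min\Big\{1,\frac{\pi_t(a\mid x)}{sN_{t-1}(a\mid x)}\Big\}\le\frac{p}{s\max\{p,Y_{t-1}\}}\le\frac{3p}{s(Y_t+p)}.$$
Also $\sum_ty_t/(Y_t+p)\le\log(1+T)$. Multiply the display by $y_t$, sum over $t$ and $a$, and integrate over $x$. This gives
$$\sum_{t=2}^T\lambda_t\,\sigma_{t-1}(\pi_t)\le Ts+\frac{3\,\mathcal C_T\log(1+T)}s.$$
The same inequality is trivial for $s>1$, since $\sigma_{t-1}\le1$. Minimizing over $s$ bounds the sum by $2\sqrt{3\,\mathcal C_TT\log(1+T)}$.

Substituting into (5), and using $\sum_{t\le T}\sqrt{K/t}\le2\sqrt{KT}$, proves the theorem. ∎

## G Proof of Proposition 6

Let $n$ be the number of calibration records after round $t$, and let $\nu$ be uniform on $10n$ contexts. Draw independent fair bits $\beta_x$, and let $L=\mathbf 1\{A=\beta_X\}$.

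Consider two learners that know $\beta$. Both submit a policy that plays action 0 at every calibration context. At each other context $x$, the first plays $1-\beta_x$ and the second plays $\beta_x$. Their policies have risks at most $0.1$ and at least $0.9$, respectively.

Given the records, the bits at unobserved contexts are still independent and fair. Averaged over $\beta$, the records and the submitted policy therefore have the same joint law under both learners. Under this common law, a valid interval meets both $[0,0.1]$ and $[0.9,1]$ with probability at least $1-2\delta$. The same then holds for the first learner and some fixed $\beta$. ∎
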